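# BOUNDING ACCURACY CHANGE IN HUMAN–AI DECISION-MAKING: A PROOF WITH ONE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Studies of AI advice often record a person's final decision but not the judgment that preceded it. How much argument is needed to say what such records determine? A recent result answers the identification question for people who either keep their judgment or adopt the advice. The possible accuracy changes fill an interval as wide as the human–AI agreement rate, and no estimator has worst-case expected absolute error below half that rate. We prove this result in full using one unknown probability and one coin, without separating correct from incorrect advice. The same unknown turns the bounds for a known switch fraction into triangle inequalities. The original proof is already short, so the saving is modest, and the underlying method is Manski's analysis of missing outcomes.

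## 1 INTRODUCTION

A person who ends up agreeing with an AI system may have been persuaded by it or may have held the same view all along. When the earlier judgment goes unrecorded, the change in accuracy is therefore uncertain. The main theorem of Anonymous (2026, Proposition 1), which we call the source paper, measures this uncertainty exactly and shows that it persists at every sample size.

However, its proof tracks more than the conclusion requires. It divides agreement trials according to whether the advice is correct, and allocates beneficial switches to one group and harmful switches to the other. It then checks that the allocations can be chosen independently and takes their difference. A two-dimensional set is thus constructed to obtain an interval. Can the interval be reached directly?

We reach it by counting errors instead of switches. The only unknown that matters is the probability that a person starts out wrong and ends in agreement with the AI. This paper makes three contributions:

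- We prove the full theorem from this one unknown, with a construction that never checks whether the advice is correct.
- We use the same unknown to recover the source paper's switch-fraction bounds without optimizing over types of switches.
- We compare the proofs step by step and state which ideas are inherited.

## 2 ACCURACY-CHANGE BOUNDS FROM ONE UNKNOWN

Let $\mathbf D$ be a finite set of at least two labels. A trial consists of the truth $y$, a pre-advice judgment $\hat y_{\mathrm h}$, an AI recommendation $\hat y_{\mathrm a}$, and a final decision $\hat y$, all in $\mathbf D$. Only $o=(y,\hat y_{\mathrm a},\hat y)$ is recorded. Fix any distribution $p_o$ for this record.

A joint distribution $q$ of the four labels is *compatible* if its record has distribution $p_o$ and it satisfies *keep-or-adopt*, meaning $\hat y\in\{\hat y_{\mathrm h},\hat y_{\mathrm a}\}$ almost surely. The target is the accuracy change, which equals the drop in error rate:

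$$\Delta(q):=\Pr(\hat y=y)-\Pr(\hat y_{\mathrm h}=y)=\Pr(\hat y_{\mathrm h}\ne y)-\Pr(\hat y\ne y).\tag{1}$$

The *sharp identified set* is $\mathbf I_\Delta:=\{\Delta(q):q\text{ compatible}\}$. Write $A:=\{\hat y=\hat y_{\mathrm a}\}$ for final agreement. The distribution $p_o$ determines

$$p_+:=\Pr(A,\ \hat y=y),\qquad p_-:=\Pr(A,\ \hat y\ne y),\qquad g:=\Pr(A)=p_++p_-.$$

An *estimator* is a real-valued function of $n$ independent records and, optionally, an independent random seed.

**Proposition 1** (Anonymous, 2026)**.** *For every $p_o$, we have $\mathbf I_\Delta=[-p_-,p_+]$, an interval of length $g$. For every $n$ and every estimator $T$,*

$$\sup_{q\ \mathrm{compatible}}\mathbb E_q|T-\Delta(q)|\ \ge\ g/2.$$

The unknown behind both claims is

$$e:=\Pr(A,\ \hat y_{\mathrm h}\ne y).$$

The target equals $e-p_-$, and a coin places $e$ anywhere in $[0,g]$ without altering the record (proof in Appendix A.1). The constant $g/2$ cannot be improved, since at any given $p_o$ the constant estimator $(p_+-p_-)/2$ attains it.

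## 3 NARROWING THE BOUNDS WITH THE TRIANGLE INEQUALITY

Section 2 uses only the range of $e$. Information about switching narrows that range because $e$ is one side of a triangle. For random labels $u$ and $v$, let $d(u,v):=\Pr(A,\ u\ne v)$. The three sides are

$$e=d(\hat y_{\mathrm h},y),\qquad p_-=d(\hat y_{\mathrm a},y),\qquad s:=d(\hat y_{\mathrm h},\hat y_{\mathrm a}).$$

The second side is observed. When $g<1$, the third is fixed by the *switch fraction* $\theta:=\Pr(A\mid\hat y_{\mathrm h}\ne\hat y_{\mathrm a})$.

**Proposition 2** (Anonymous, 2026; bounds for a known switch fraction)**.** *Suppose $g<1$. The attainable switch fractions are exactly $\theta\in[0,g]$. Given such a $\theta$, we have $s=\theta(1-g)/(1-\theta)$, and the attainable accuracy changes are exactly those satisfying*

$$|s-p_-|-p_-\ \le\ \Delta\ \le\ \begin{cases}\min\{s,\ 2p_+-s\},&|\mathbf D|=2,\\ \min\{s,\ p_+\},&|\mathbf D|\ge3.\end{cases}\tag{2}$$

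The source paper writes the lower endpoint as $\max\{-s,\ s-2p_-\}$. In the form above, it is the reverse triangle inequality. Binary tasks have a different upper endpoint because three binary labels cannot all differ, which limits the triangle's perimeter (proof in Appendix A.2).

## 4 COMPARISON AND AUDIT OF THE PROOFS

The only earlier proof of Proposition 1 that we know is in Appendices D.1–D.2 of the source paper. Table 1 compares it with ours.

Table 1: **What each proof of Proposition 1 uses.**

| Step | Source paper | This paper |
|---|---|---|
| Groups of trials | Disagreement, correct agreement, incorrect agreement | Disagreement, agreement |
| Unknowns | Beneficial mass and harmful mass | One error mass |
| Construction | A separate rule for each agreement group | One coin |
| Joint attainability | The two allocations vary independently | Not needed |
| Estimation limit | Compare errors under two endpoint distributions | Cover the interval from the estimator's mean |

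**The saving lies in the identification step.** One case distinction, one unknown, and the joint-attainability check disappear. The source paper's two-parameter construction has a further use, since it also bounds beneficial and harmful switching jointly. Proposition 1 does not need those bounds.

**The estimation step is about as long as before but yields more.** It shows that every integrable estimator has worst-case absolute *bias* at least $g/2$. The source paper's squared-error floor $g^2/4$ follows, because mean squared error is at least squared bias.

**The method is inherited.** The identity $\Delta=e-p_-$ is an unconditional form of Eq. 2 in the source paper. After proving the interval, that paper also notes that pre-advice accuracy on agreement trials is unrestricted. We establish this fact directly and make it the whole identification proof. The result is a specialization of Manski's argument, and we do not claim to have simplified that general argument.

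## 5 RELATED WORK

Partial identification studies what incomplete records can determine. Manski (1989) bounds a mean by letting its missing part range over all possible values; Manski (2022, Section 3.1) gives a short account. The latter also notes that the midpoint of the bounds minimizes maximum asymptotic squared bias, which is the idea behind our estimation step. Dominitz & Manski (2017) analyze the midpoint estimator in finite samples. The principle that worst-case error is at least half the diameter of the indistinguishable targets is also standard in information-based complexity (Traub et al., 1988).

Disagreement probabilities have long been treated as distances, for example in learning theory (Ben-David et al., 2010). For three binary variables, the triangle and perimeter inequalities are the classical description of the cut polytope on three points (Deza & Laurent, 1997). In human–AI decision-making, Schöffer et al. (2025) relate reliance on advice to attainable final accuracy. Section 3 applies the distance viewpoint to the unobserved judgment on agreement trials.

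## 6 CONCLUSION AND DISCUSSION

Under keep-or-adopt, accuracy change is a known shift of one probability that can lie anywhere between zero and the agreement rate. The sharp interval and the estimation limit both follow from this fact. Reading the same probability as a distance explains the switch-fraction bounds and their dependence on the number of labels. We have not addressed the source paper's behavioral models or its empirical findings.

**Appendix roadmap.** Appendix A.1 is the complete proof of the main theorem. Appendix A.2 treats the switch fraction and is not needed for the main theorem. Neither relies on a cited result.

## A PROOFS

### A.1 THE SHARP INTERVAL AND THE ESTIMATION LIMIT

*Proof of Proposition 1.* Keep-or-adopt says exactly that $\hat y_{\mathrm h}=\hat y$ almost surely outside $A$. Errors outside $A$ therefore cancel in Eq. 1, leaving

$$\Delta=e-p_-,\qquad e=\Pr(A,\ \hat y_{\mathrm h}\ne y)\in[0,g].\tag{3}$$

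Conversely, draw $o\sim p_o$ and an independent coin with heads probability $t\in[0,1]$. Outside $A$, set $\hat y_{\mathrm h}=\hat y$. On $A$, let $\hat y_{\mathrm h}$ be a label other than $y$ on heads, and $y$ on tails. This distribution is compatible and has $e=tg$. Hence $\mathbf I_\Delta=[0,g]-p_-=[-p_-,p_+]$.

The distribution of $T$ is the same for all compatible $q$. If its worst-case expected error $r$ is finite, then $T$ has a mean $m$, and $|m-\Delta(q)|\le\mathbb E_q|T-\Delta(q)|\le r$ for all compatible $q$. Thus $\mathbf I_\Delta\subseteq[m-r,m+r]$, and $g\le2r$. □

### A.2 SWITCH FRACTIONS

*Proof of Proposition 2.* We find all attainable pairs $(s,e)$ and then fix $s$.

**Necessity.** The function $d$ takes values in $[0,g]$ and inherits the triangle inequality from $\mathbf 1\{u\ne v\}$. Hence

$$(s,e)\in[0,g]^2,\qquad |s-p_-|\le e\le s+p_-.\tag{4}$$

If $|\mathbf D|=2$, at most two of the three pairs among $y,\hat y_{\mathrm h},\hat y_{\mathrm a}$ differ on any trial, so also

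$$s+e+p_-\le2g.\tag{5}$$

**Attainability.** The inequalities in Eq. 4 cut three corners from the square. What remains is the convex hull of the possibly coincident points

$$(0,p_-),\quad(p_-,0),\quad(g,p_+),\quad(p_+,g),\quad(g,g).$$

Equation 5 cuts the fourth corner, leaving the hull of the first four points.

For each record, choose a two-label set $P$ containing $y$ and $\hat y_{\mathrm a}$. Set $\hat y_{\mathrm h}=\hat y$ outside $A$. The five points are attained, in order, by letting $\hat y_{\mathrm h}$ on $A$ be:

1. $\hat y_{\mathrm a}$;
2. $y$;
3. the element of $P$ other than $\hat y_{\mathrm a}$;
4. the element of $P$ other than $y$;
5. a label outside $P$, which exists when $|\mathbf D|\ge3$.

Mixtures of compatible distributions are compatible, and $(s,e)$ is linear in the distribution. The whole hull is therefore attained. In particular, $s$ ranges over $[0,g]$.

**Fixing the switch fraction.** Outside $A$ we have $\hat y_{\mathrm h}=\hat y\ne\hat y_{\mathrm a}$, so $\theta=s/(s+1-g)$. This maps $[0,g]$ bijectively onto itself, with inverse $s=\theta(1-g)/(1-\theta)$.

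Substituting $e=\Delta+p_-$ into Eq. 4 gives $|s-p_-|-p_-\le\Delta\le\min\{s,p_+\}$. For binary labels, Eq. 5 adds $\Delta\le2p_+-s$. The bound $p_+$ is then redundant, because it is the average of $s$ and $2p_+-s$. This proves Eq. 2. □
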